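# Explore-Exploit with Lists: Near-Minimax Regret for General Kernels and Oblivious Candidate Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, the minimax expected regret of recommending $b$ out of $n$ candidates per round when relevance has bounded norm in a kernel space. Position effects are known, clicks are independent, and the candidate sets are arbitrary but fixed before play. The answer is an explicit function of the kernel's information gain, valid for every position profile and every kernel that meets a mild non-degeneracy condition. It is attained by a new algorithm, PROBERANK. The matching lower bound is a worst case over candidate sets and assumes $n\ge 2b$ and a baseline relevance of $1/2$. The rate can be polynomially smaller than the usual information gain bound, even for $b=1$. When information gain grows polynomially and the horizon is long, lists give a super-linear speed-up: $T$ lists of $b$ equally visible slots incur less regret than $Tb$ single recommendations, by a power of $b$.

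**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]; I.2.6 [Learning]

**Keywords:** Top-N recommendation; Kernel bandits; Minimax regret; Position effects

## 1. INTRODUCTION

A recommender that shows a list runs several experiments at once, and pays for all of them before seeing any outcome. Vanchinathan, Nikolic, De Bona and Krause [22] studied this tradeoff with a kernel that encodes similarity among items and contexts. They asked how regret scales with the list size $b$.

For a variant of their algorithm CGPRANK, they found that regret per slot can fall like $1/\sqrt{Tb}$ after $T$ rounds. This finding requires polylogarithmic information gain $\gamma$, finitely many contexts and $b=O(\log T)$. Their general bound is exponential in the information gain of one list, and it diverges as the last slot becomes less visible.

A natural target is $\sqrt{Tb\,\gamma(Tb)}$, the usual rate for $Tb$ single recommendations. We show that the true rate is different. With $n$ candidates per round, norm bound $M$ and equally visible slots, it is, up to logarithms,

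$$\sqrt{Tb\,d}\;+\;b\sup_{0<\varepsilon\le1}\varepsilon\min\{T,\gamma(M^2/\varepsilon^2)\},\qquad d=\min\Big\{Tb,\ \gamma\big(M^2T\min\{b,n/d\}\big)\Big\}.$$

Once $b\ge n/d$, the information gain in this equation no longer depends on $b$. Further slots then supply more data without adding more to learn.

Theorem 1 gives the formula for arbitrary position effects, with universal constants. It concerns expected regret, independent clicks and candidate sets fixed in advance. Its lower bound holds separately for each non-degenerate kernel, in the worst case over candidate sets, when $n\ge2b$ and the baseline relevance is $1/2$.

## 2. RELATED WORK

**Kernel bandits:** Information gain bounds originate with [17]. For $b=1$ and candidate sets fixed in advance, the layering method of [2, 6] gives regret $\tilde O(\sqrt{T\gamma(T)})$ [21]. When the learner may choose any point of the domain, this rate is matched for Matérn kernels [14, 20] and for general classes of kernels [12]. We identify what replaces it when each round offers only $n$ points.

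**Reductions to regression:** For $b=1$ and unrestricted dimension, Abe, Biermann and Long [1] proved bounds of $O(n^{1/2}T^{3/4})$ and $\Omega(n^{1/4}T^{3/4})$. Their randomized approach extends to general regression oracles [8] and to lists [15], with square-root dependence on $n$. For oblivious candidate sets, we close the gap in [1] up to logarithms.

**Lists and parallel exploration:** Position effects are studied without features in [10] and with a fixed set of linear features in [11]. For contextual linear semi-bandits in dimension $D$, [18] obtains $\tilde O(D\sqrt{Tb}+Db)$. Parallel kernel bandits are treated in [7, 19]. To our knowledge, no earlier result determines, kernel by kernel, the joint dependence on $n$, $b$ and the position effects.

**Techniques we build on:** We use layering [2], width-based selective sampling [5], mistake-driven ridge updates [4], truncation of regression terms [16], and separate learners for separate parts of a list [13]. As in [7, 22], we rely on predictive variances being computable before feedback arrives. Our fixed-point equation resembles the critical radius of supervised learning [3]. Our lower bound concatenates small bandit problems, as do [1, 6].

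## 3. PROBLEM STATEMENT

Let $\mathcal X$ be a set of descriptors, such as item–context pairs. Let $\kappa$ be a kernel on $\mathcal X$ with $\kappa(x,x)\le1$, feature map $\phi$ and RKHS norm $\|\cdot\|$. Before play, the environment fixes two things:

- A *menu* of $n\ge b$ candidates for each of $T$ rounds. Each candidate has a descriptor in $\mathcal X$, and different candidates may share one.
- A relevance function $r=r_0+f$ with $\|f\|\le M$ and $r\in[0,1]$ on all candidates. The *baseline* $r_0$ is a constant.

In each round the learner sees the menu and places $b$ distinct candidates in order. Candidate $x$ in position $i$ is clicked, independently, with probability $p(i)r(x)$, where $1=p(1)\ge\dots\ge p(b)>0$. The learner knows $\kappa,M,r_0,p,n$ and $T$.

The regret $R_T$ sums, over rounds, the value $\sum_i p(i)r(x_i)$ of the best list minus that of the list shown. The minimax regret $R_T^*$ is the infimum over learners of the supremum over environments of $\mathbb E R_T$.

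We call points $x_1,\dots,x_m$ and functions $f_1,\dots,f_m$ a *dual system* of size $m$ if $f_i(x_j)=\mathbf 1\{i=j\}$. Its *cost* is $\max_i\|f_i\|^2$. We assume throughout:

**Non-degeneracy.** There is a dual system of size 2 and cost at most $M^2$.

Every kernel of rank at least two satisfies this once $M$ is large enough. It implies $M\ge1$.

For real $u\ge0$, define the information gain

$$\gamma(u)=\sup\Big\{\ln\det\Big(I+\sum_x w_x\,\phi(x)\phi(x)^\top\Big):\ w\ge0\text{ finitely supported},\ \sum_xw_x\le u\Big\}.$$

This is the usual definition with fractional sample counts allowed. The function $\gamma$ is nondecreasing and concave, with $0\le\gamma(u)\le u$. In particular, it is continuous and $\gamma(cu)\le c\gamma(u)$ for $c\ge1$.

Write $P_k=\sum_{i\le k}p(i)$ and $N_k=TP_k$. Let $d_k$ be the unique solution of

$$d=\min\Big\{N_k,\ \gamma\Big(\frac{M^2N_k}{\max\{1,dk/n\}}\Big)\Big\}.\tag{1}$$

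Non-degeneracy gives $\gamma(M^2)\ge\ln2$, and hence $d_k\ge\ln 2$. Finally, set

$$\mathcal A=\max_{k\le b}\sqrt{N_kd_k},\qquad \mathcal B=P_b\sup_{0<\varepsilon\le1}\varepsilon\min\{T,\gamma(M^2/\varepsilon^2)\},\qquad L=\ln(2nTM).$$

## 4. PROBERANK APPROACH AND ANALYSIS

Three obstacles stand in the way of the rate $\mathcal A+\mathcal B$.

1. Slots differ in visibility, and the right amount of smoothing differs with them (Section 4.1).
2. Confidence intervals that are valid for every candidate are too wide. We must smooth more strongly and control the resulting bias on average (Section 4.2).
3. A list is completed before any of its feedback arrives, so one wrong estimate can spoil many slots (Section 4.3).

### 4.1 Grouping positions

Positions with $p(i)\le1/(Tb)$ are filled arbitrarily. The others are grouped by $\lfloor\log_2(1/p(i))\rfloor$ into $O(L)$ *blocks*. Blocks choose candidates from the top of the list downward, and each learns only from its own clicks.

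Consider a block with $k$ slots and smallest position effect $q$. All its effects lie in $[q,2q]$. We abbreviate

$$N=N_k,\qquad d=d_k,\qquad \rho=\max\{1,dk/n\}.$$

Since $q\le p(k)$, we have $Tkq\le N$.

The block has levels $\ell=1,\dots,H$, with accuracies $\varepsilon_\ell=2^{-\ell}$. Each level owns two ridge regressions, a *labeler* and a *predictor*.

### 4.2 Estimating relevance via kernels

Given inputs $x_1,\dots,x_j$ and a regularizer $\lambda>0$, let $V=\lambda I+\sum_i\phi(x_i)\phi(x_i)^\top$. Define the *width* and the *weights* at $x$ by

$$s^2(x)=\phi(x)^\top V^{-1}\phi(x),\qquad a_i(x)=\phi(x)^\top V^{-1}\phi(x_i).$$

The ridge prediction from targets $y_i$ is $\sum_ia_i(x)y_i$. We write $\operatorname{bias}(x)=\sum_ia_i(x)f(x_i)-f(x)$.

A labeler inspects candidates one at a time. If $s^2(x)>\tau$, it *queries* $x$, which means that $x$ is shown and immediately joins its inputs. Otherwise it queries $x$ with probability $\pi$, and we call such a query a *probe*. Probes expose bias that the width does not detect.

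If $x$ is not queried, the labeler stores the current weights $a_i(x)$. After the round it computes the label

$$\hat r(x)=r_0+\sum_ia_i(x)\Big(\mathbf 1\{|a_i(x)|\le h\}\frac{y_i}{p_i}-r_0\Big).\tag{2}$$

Here $y_i$ and $p_i$ are the click and the position effect of its $i$th query. The cutoff $h$ limits the influence of rare clicks in barely visible slots.

### 4.3 Selecting the list

Labels arrive too late for the current list. The predictor therefore learns to imitate them. Its prediction $g(x)$ is $r_0$ plus a ridge prediction with regularizer $\lambda'$, trained on selected pairs $(x,\hat r(x)-r_0)$ from earlier rounds.

Each live candidate carries an interval $J(x)$, which is halved at every level. We rank candidates by the left endpoints of their intervals and break ties by menu order.

**Algorithm 1: PROBERANK, one block in one round**

1. Let $\mathcal C$ be the candidates not placed by earlier blocks, and $I$ the block's slots. Set $J(x)=[0,1]$ for all $x\in\mathcal C$.
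2. For $\ell=1,\dots,H$, stopping as soon as $I$ is empty:
   - (a) Take each $x\in\mathcal C$ in menu order.
     - If at least $|I|$ members of $\mathcal C$ have intervals strictly above $J(x)$, drop $x$ from $\mathcal C$.
     - Otherwise present $x$ to the level's labeler. If it is queried, put it in the $j$th highest slot of $I$, where $j=\min\{\text{rank of }x\text{ in }\mathcal C,\ |I|\}$. Remove $x$ from $\mathcal C$ and that slot from $I$.
   - (b) For each remaining $x$, compute the level's prediction $g(x)$. Replace $J(x)$ by its subinterval of length $\varepsilon_\ell$ whose midpoint is nearest to $g(x)$.
3. Fill any remaining slots from $\mathcal C$ in rank order.
4. After the clicks arrive, each level that executed step 2(b) labels the candidates it predicted. Let $E$ be those with $|g(x)-\hat r(x)|>\varepsilon_\ell/4$. Add at most one member of $E$ to the predictor's data, choosing each with probability $1/\max\{k,|E|\}$.

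### 4.4 Setting the parameters

Let $H$ be the largest positive integer with $2^{-H}\ge32\sqrt{d/N}$, or $0$ if there is none. Then $H=O(L)$ and $2^{-H}\le64\sqrt{d/N}$. If $H\ge1$, then $d<N$, so (1) reads $d=\gamma(M^2N/\rho)$.

A level with accuracy $\varepsilon$ uses

$$\tau=\frac{q\varepsilon^2}{6000L},\quad \lambda=\frac{2\rho d}{\tau M^2N},\quad \pi=\frac{kd}{nN\varepsilon^2},\quad h=\frac{32\tau}{\varepsilon},\quad \lambda'=\frac{2\varepsilon^2\gamma(M^2/\varepsilon^2)}{M^2}.\tag{3}$$

Both $\tau$ and $\pi$ are at most 1. We have not optimized the constants.

### 4.5 Regret analysis of PROBERANK

**THEOREM 1.** *There are universal constants $c,C>0$ such that the following holds in the setting of Section 3, for every non-degenerate pair $(\kappa,M)$ and all $p$, $T$ and $n\ge b$.*

*(i) For every baseline and every environment,* PROBERANK *satisfies*
$$\mathbb E R_T\le C\,(L^2\mathcal A+L\mathcal B).$$

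*(ii) If $n\ge2b$ and $r_0=1/2$, then*
$$R_T^*\ge c\,\big(\mathcal A/\sqrt L+\mathcal B/L\big).$$

*What do the two terms mean?* The term $\mathcal A$ is the price of noise. To mislead the top $k$ slots, the environment must raise the relevance of a fraction $k/n$ of the candidates. With $d$ directions in play, it must spread its norm over $\max\{1,dk/n\}$ of them, which explains (1). The term $\mathcal B$ is the price of committing to a whole list at once. It is incurred even with noiseless feedback.

## 5. IMPLEMENTING PROBERANK

Only kernel evaluations are needed. Let $\mathbf K$ be the kernel matrix of the inputs and $\mathbf k(x)$ the vector of their kernel values at $x$. Then

$$a(x)=(\mathbf K+\lambda I)^{-1}\mathbf k(x),\qquad s^2(x)=\big(\kappa(x,x)-\mathbf k(x)^\top a(x)\big)/\lambda.$$

Given the parameters (3), the algorithm therefore uses a number of arithmetic operations polynomial in $n$ and $T$.

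The parameters do not require $\gamma$ exactly. Any continuous, nondecreasing, concave upper bound that vanishes at zero may be used. The proof of part (i) then applies unchanged, with that bound in $\mathcal A$ and $\mathcal B$.

## 6. PROOFS

### 6.1 The upper bound

We first collect standard facts about ridge regression. Part (a) is the identity of [23].

**LEMMA 1.** *Insert pairs $(x_j,y_j)$ one at a time. Let $\hat y_j$ and $s_j^2$ be the prediction and the width at $x_j$ just before its insertion.*

*(a) $\displaystyle\sum_j\frac{(y_j-\hat y_j)^2}{1+s_j^2}=\min_v\Big\{\lambda\|v\|^2+\sum_j(y_j-v(x_j))^2\Big\}$.*

*(b) At any time, $\sum_ia_i(x)^2\le s^2(x)$ and $|\operatorname{bias}(x)|\le\sqrt\lambda\,Ms(x)$.*

*(c) If $0<\tau\le1$, $m>0$ and $\gamma(m/\lambda)\le\tau m/2$, then at most $m$ insertions have $s_j^2>\tau$.*

*Proof.* (a) Before insertion $j$, the objective equals its minimum plus $\|v-\hat v\|_V^2$, where $\hat v$ is the minimizer. Adding $(y_j-v(x_j))^2$ raises the minimum by $(y_j-\hat y_j)^2/(1+s_j^2)$.

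(b) We have $\sum_ia_i(x)^2=\phi(x)^\top V^{-1}(V-\lambda I)V^{-1}\phi(x)\le s^2(x)$. Also $\operatorname{bias}(x)=-\lambda\langle f,V^{-1}\phi(x)\rangle$. Apply Cauchy–Schwarz and $V\succeq\lambda I$.

(c) Suppose there are $Q>m$ such insertions. Deleting all the others only increases their widths. The matrix determinant lemma then gives

$$Q\ln(1+\tau)\le\gamma(Q/\lambda)\le(Q/m)\,\gamma(m/\lambda)\le Q\tau/2,$$

which is false for $0<\tau\le1$. ∎

Define the *block regret* by comparing a block's choice with the best way to fill its slots from the candidates it receives. After any $j$ candidates are removed, the $i$th best remaining one is at least as good as the $(j+i)$th best overall. Hence

$$R_T\le1+\text{the sum of all block regrets},\tag{4}$$

where the 1 covers the positions filled arbitrarily.

Fix a block. Let $Q_{t\ell}$ count the queries of level $\ell$ in round $t$. Let $W_{t\ell}$ count its predictions in that round with $|g(x)-r(x)|>\varepsilon_\ell/2$.

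**LEMMA 2.** *The block regret in round $t$ is at most*

$$2qk\,2^{-H}+8q\sum_\ell\varepsilon_\ell\big(Q_{t\ell}+\min\{k,W_{t\ell}\}\big).$$

*Proof.* Let $\bar r(x)$ be the point nearest to $r(x)$ in the last interval assigned to candidate $x$. The intervals are nested, so $\bar r(x)$ lies in all of them.

If $r(x)\in J(x)$ before step 2(b) and $|g(x)-r(x)|\le\varepsilon_\ell/2$, then $r(x)\in J(x)$ afterwards. Thus $\bar r(x)=r(x)$ unless $x$ is counted by some $W_{t\ell}$. For the first such $\ell$, both values lie in an interval of length $2\varepsilon_\ell$.

Replacing $r$ by $\bar r$ therefore changes the value of any filling of the block by at most $4q\sum_\ell\varepsilon_\ell\min\{k,W_{t\ell}\}$. It changes the regret by at most twice that amount.

It remains to bound the regret under $\bar r$. We track the value already placed plus the best value obtainable by filling $I$ from $\mathcal C$.

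A drop costs nothing, because at least $|I|$ live candidates are better.

Consider a query at accuracy $\varepsilon$ that puts $x$ in the $j$th empty slot. Let $\xi$ be the $j$th largest left endpoint. All live intervals have length $2\varepsilon$, and the left endpoint of $J(x)$ lies in $[\xi-2\varepsilon,\xi]$. The optimal filling puts in that slot a candidate $x^*$ with $\bar r(x^*)\in[\xi,\xi+2\varepsilon]$. Hence $|\bar r(x)-\bar r(x^*)|\le4\varepsilon$, and exchanging the roles of $x$ and $x^*$ costs at most $8q\varepsilon$.

In step 3 the intervals have length $2^{-H}$, so each slot loses at most $2q\,2^{-H}$. ∎

Now fix a level with accuracy $\varepsilon$ and omit its index. For each labeled candidate, evaluate the bias at the moment its weights were stored, and put

$$\zeta(x)=\frac{4\operatorname{bias}(x)^2}{\varepsilon^2}\,\mathbf 1\{|\operatorname{bias}(x)|>\varepsilon/16\}.$$

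Let $Z$ be the sum of $\zeta$ over the labeled candidates of all rounds.

**LEMMA 3.** *(a) $\mathbb E\sum_tQ_t\le3d/\tau$.*

*(b) $\mathbb EZ\le16d/\tau$.*

*(c) With probability at least $1-1/(2nT)$, every label satisfies $|\hat r(x)-r(x)|\le|\operatorname{bias}(x)|+\varepsilon/16$.*

*Proof.* (a) For $m=2d/\tau$ we have $\gamma(m/\lambda)=\gamma(M^2N/\rho)=d=\tau m/2$. By Lemma 1(c), at most $2d/\tau$ queries have width above $\tau$. The expected number of probes is at most $\pi nT\le d/(q\varepsilon^2)\le d/\tau$.

(b) If $\rho=1$, Lemma 1(b) gives $|\operatorname{bias}(x)|\le\sqrt{2d/N}<\varepsilon/16$ for every labeled $x$. So $Z=0$.

Otherwise $\rho=dk/n$. Apply Lemma 1(a) to the labeler's inputs with the noiseless targets $f(x_j)$, and take $v=f$. Probes have width at most 1, so

$$\sum_{\text{probes}}\operatorname{bias}(x)^2\le2\lambda M^2.$$

Every presented candidate of width at most $\tau$ becomes a probe through a fresh coin of probability $\pi$, tossed after its bias is determined. All labeled candidates are of this kind. Therefore

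$$\mathbb EZ\le\frac4{\varepsilon^2}\cdot\frac{2\lambda M^2}{\pi}=\frac{16\rho n}{k\tau}=\frac{16d}\tau.$$

(c) Generate each click from an independent uniform variable attached to the round, the position and the level that filled it. This does not change the law of the process.

The candidates, slots and intervals reaching our level are determined by the fixed menus, the earlier blocks and the coarser levels. None of these reads our level's data. Our level's drops, queries and placements depend on those inputs, its widths and its probing coins. They do not depend on its clicks or its predictor.

Condition on all randomness of the earlier blocks and coarser levels, and on the probing coins. The queries, their slots and all stored weights are now deterministic, and the clicks on the queries are independent. By (2),

$$\hat r(x)-r(x)=\operatorname{bias}(x)-\sum_{|a_i|>h}a_ir(x_i)+\sum_{|a_i|\le h}a_i\Big(\frac{y_i}{p_i}-r(x_i)\Big).$$

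Since $\sum_i a_i^2\le\tau$, the first sum has magnitude at most $\tau/h=\varepsilon/32$. The second has independent centered terms bounded by $h/q$, and variance at most $\tau/q$. By Bernstein's inequality, its magnitude exceeds $\varepsilon/32$ with probability at most

$$2\exp\Big(-\frac{3q\varepsilon^2}{8192\,\tau}\Big)\le2e^{-2L}.$$

A union bound over at most $nT$ labels finishes the proof. ∎

The next lemma shows that delayed feedback costs only a term that is independent of the noise.

**LEMMA 4.** $\displaystyle\mathbb E\sum_t\min\{k,W_t\}\le132\,k\min\{T,\gamma(M^2/\varepsilon^2)\}+72\,\mathbb EZ+1.$

*Proof.* Let $U\le T$ be the number of predictor updates, and $Z'$ the sum of $\zeta$ over those updates. Let $E_t$ be the set in step 4 of round $t$, taken to be empty if the level made no predictions. The sampling rule gives

$$\mathbb E\sum_t\min\{k,|E_t|\}=k\,\mathbb EU,\qquad k\,\mathbb EZ'\le\mathbb EZ.\tag{5}$$

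Put $m=2\gamma(M^2/\varepsilon^2)$, so that $\lambda'M^2=m\varepsilon^2$ and $\gamma(m/\lambda')=m/2$. By Lemma 1(c), at most $m$ updates have predictor width above 1. Every other update contributes at least $\varepsilon^2/32$ to the left side of Lemma 1(a).

On the event of Lemma 3(c), each label satisfies $(\hat r(x)-r(x))^2\le\varepsilon^2(1/64+\zeta(x))$. Taking $v=f$ in Lemma 1(a) and dividing by $\varepsilon^2$ gives

$$\frac{U-m}{32}\le m+\frac U{64}+Z'.$$

Thus $U\le66m+64Z'$. Together with $U\le T$, this yields

$$U\le132\min\{T,\gamma(M^2/\varepsilon^2)\}+64Z'.$$

On the same event, a candidate counted by $W_t$ but outside $E_t$ has $|\hat r(x)-r(x)|>\varepsilon/4$. Its bias then exceeds $3\varepsilon/16$ in magnitude, so $\zeta(x)>1/8$. Consequently,

$$\sum_t\min\{k,W_t\}\le\sum_t\min\{k,|E_t|\}+8Z.$$

Off the event, both $kU$ and $\sum_t\min\{k,W_t\}$ are at most $kT$. These two exceptions add at most $2kT/(2nT)\le1$ in expectation. Now apply (5). ∎

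*Proof of Theorem 1(i).* By Lemmas 2–4, a level with accuracy $\varepsilon$ contributes expected regret

$$O\Big(q\varepsilon\,\frac d\tau+qk\,\varepsilon\min\{T,\gamma(M^2/\varepsilon^2)\}\Big)=O\Big(\frac{Ld}\varepsilon+\frac{qk}{P_b}\mathcal B\Big).$$

The geometric sum $\sum_\ell d/\varepsilon_\ell$ is at most $\sqrt{Nd}/16$. The remaining term of Lemma 2 totals $2Tqk\,2^{-H}\le128\sqrt{Nd}$. The block's expected regret is therefore $O(L\mathcal A+L\,qk\,\mathcal B/P_b)$.

There are $O(L)$ blocks, and their values of $qk$ sum to at most $P_b$. The claim follows from (4). ∎

### 6.2 The lower bound

Throughout this subsection, $n\ge2b$ and $r_0=1/2$. We first extract dual systems from information gain by a maximum determinant argument.

**LEMMA 5.** *Let $u\ge1$ and let $m$ be a positive integer. If $\gamma(u)>m\ln(1+u)$, there is a dual system of size $m$ and cost at most $2u/m$.*

*Proof.* Let $D_j\le1$ be the supremum of $\det\mathbf K_S$ over sets $S$ of $j$ points. Set $D_0=1$, and $D_j=0$ if there is no such set. Expanding in principal minors, any weights of total mass at most $u$ satisfy

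$$\det\Big(I+\sum_xw_x\phi(x)\phi(x)^\top\Big)=\sum_S\det\mathbf K_S\prod_{x\in S}w_x\le\sum_{j\ge0}\frac{u^jD_j}{j!}.$$

Suppose $D_j\le jD_{j-1}/(2u)$ for all $j\ge m$. From index $m$ on, each term is then at most half its predecessor. The series is at most $2(1+u)^{m-1}\le(1+u)^m$, contradicting the hypothesis.

Hence some set $S$ of $j\ge m$ points has $\det\mathbf K_S>mD_{j-1}/(2u)$. For $x\in S$, the minimum norm function equal to 1 at $x$ and 0 elsewhere on $S$ has squared norm

$$(\mathbf K_S^{-1})_{xx}=\frac{\det\mathbf K_{S\setminus\{x\}}}{\det\mathbf K_S}\le\frac{2u}m.$$

Keep any $m$ of these points and their functions. ∎

**LEMMA 6.** *Let $k\le b$, $F$, $G$ and $T'$ be positive integers with $FT'\le T$ and $Gk\le n-b$. Let $0<\varepsilon\le1/8$. Suppose that*

- *there is a dual system of size $FG+1$ and cost at most $M^2/(60F\varepsilon^2)$, and*
- *either $T'=1$ or $32\varepsilon^2T'P_k\le G$.*

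*Then $R_T^*\ge\varepsilon FT'P_k/24$.*

*Proof.* Name the points $x_0$ and $x_{ij}$, for $i\le F$ and $j\le G$, and name the functions accordingly. Play $F$ episodes of $T'$ rounds each. In episode $i$, the menu holds $k$ candidates at each of $x_{i1},\dots,x_{iG}$. Its other candidates, at least $b$ of them, are *defaults* located at $x_0$. Any leftover rounds offer only defaults.

Draw $j_i\in\{1,\dots,G\}$ and $\sigma_i\in\{-1,0,1\}$ independently and uniformly, and set

$$f=\varepsilon f_0+2\varepsilon\sum_i\sigma_if_{ij_i}.$$

All candidates have relevance in $[1/4,3/4]$. The signs are centered, so $\mathbb E\|f\|^2$ is at most $5F\varepsilon^2$ times the cost, and hence at most $M^2/12$. By Markov's inequality, $\Pr(\|f\|>M)\le1/12$.

Fix an episode and condition on the history before it. Put $N'=T'P_k$. Let $X$ be the sum of the position effects given to non-default candidates during the episode.

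If $\sigma_i=0$, the episode's regret is $\varepsilon X$. If $\sigma_i=1$, it is at least $\varepsilon(N'-X)$. Let $\mathbb P_0$ be the law under $\sigma_i=0$, and $\mathbb P_j$ the law under $\sigma_i=1$, $j_i=j$. We claim that

$$\mathbb P_0(X>N'/2)+\frac1G\sum_j\mathbb P_j(X\le N'/2)\ge\frac12.\tag{6}$$

If $T'=1$, the list is chosen before any feedback from the episode, and the left side equals 1.

Otherwise, stop the history just before the feedback of the first round in which the running total of $X$ exceeds $N'/2$. The stopped history determines whether $X\le N'/2$. Showing $x_{ij}$ in a slot with effect $p$ contributes relative entropy

$$\operatorname{kl}\big(p/2,\ p(1/2+2\varepsilon)\big)\le32p\varepsilon^2,$$

by the inequality $\operatorname{kl}(a,a')\le(a-a')^2/(a'(1-a'))$. By the chain rule, the average over $j$ of $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ on stopped histories is at most $16\varepsilon^2N'/G\le1/2$. Pinsker's and Jensen's inequalities give (6).

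Each episode thus has regret at least $\varepsilon N'/2$ with probability at least $1/6$. With probability at least $1/12$, this happens and also $\|f\|\le M$. Summing over episodes,

$$\mathbb E\big[R_T\mathbf 1\{\|f\|\le M\}\big]\ge\varepsilon FN'/24.$$

Some admissible $f$ therefore has at least this expected regret. ∎

*Proof of Theorem 1(ii).* First apply Lemma 6 to the system from the non-degeneracy assumption, with $k=b$ and $F=G=1$. The choices $(T',\varepsilon)=(1,1/8)$ and $(T,1/(8\sqrt{N_b}))$ give

$$R_T^*\ge\max\{P_b,\sqrt{N_b}\}/192.\tag{7}$$

*The term $\mathcal B$.* Fix $\eta\in(0,1]$. Put $u=M^2/\eta^2$ and $\Gamma=\min\{T,\gamma(u)\}$. We show that $R_T^*=\Omega(P_b\eta\Gamma/L)$. If $\eta<1/T$ or $\Gamma\le12L$, this follows from (7).

Otherwise $\ln(1+u)\le2L$, and Lemma 5 applies with $m=\lfloor \Gamma/(3L)\rfloor\ge4$. Use Lemma 6 with

$$k=b,\qquad G=T'=1,\qquad F=m-1,\qquad\varepsilon=\eta/11.$$

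The cost condition holds because $2u/m\le121u/(60F)$. We obtain $R_T^*\ge\eta(m-1)P_b/264$, as required.

*The term $\mathcal A$.* Fix $k$, and write $N=N_k$, $d=d_k$ and $\rho=\max\{1,dk/n\}$. If $d\le12L$, then (7) gives $R_T^*=\Omega(\sqrt{Nd/L})$.

Otherwise put $u=M^2N/\rho\ge1$. We have $\gamma(u)\ge d$ by (1), and $\ln(1+u)\le2L$. So Lemma 5 applies with $m=\lfloor d/(3L)\rfloor\ge4$. Choose

$$G=\min\Big\{m-1,\Big\lfloor\frac n{2k}\Big\rfloor\Big\},\quad F=\min\Big\{T,\Big\lfloor\frac{m-1}G\Big\rfloor\Big\},\quad T'=\Big\lfloor\frac TF\Big\rfloor,\quad\varepsilon=\frac1{12}\sqrt{\frac mN}.$$

Then $FG+1\le m$, $Gk\le n-b$ and $\varepsilon\le1/12$. We check the two remaining conditions of Lemma 6.

- We have $F\le\rho$. Indeed, $F=1$ if $G=m-1$. Otherwise $G\ge n/(4k)$, and $F\le4mk/n\le dk/n$ because $L\ge\ln4>4/3$. The cost is therefore at most $2u/m=M^2/(72\rho\varepsilon^2)\le M^2/(60F\varepsilon^2)$.
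- If $F=T$, then $T'=1$. Otherwise $FG\ge(m-1)/2\ge m/4$, so $32\varepsilon^2T'P_k\le32m/(144F)\le G$.

Since $FT'\ge T/2$, Lemma 6 gives $R_T^*\ge\sqrt{mN}/576=\Omega(\sqrt{Nd/L})$. Taking the supremum over $\eta$ and the maximum over $k$ completes the proof. ∎

## 7. RESULTS AND DISCUSSION

**Exploration parallelizes for general kernels.** Let $\bar d$ solve $\bar d=\gamma(M^2Tn/\bar d)$. Since $P_k\le k$, equation (1) gives $d_k\le\bar d$. Hence

$$\frac{\mathbb ER_T}{TP_b}=\tilde O\left(\sqrt{\frac{\bar d}{TP_b}}+\frac{\mathcal B}{TP_b}\right).$$

Neither $\bar d$ nor the last ratio depends on $b$ or $p$. The square-root acceleration found in [22] therefore holds for every non-degenerate kernel, until it reaches a floor. By Theorem 1(ii), that floor is unavoidable in the worst case.

**Polynomial information gain.** For the Matérn kernel of smoothness $\nu$ in dimension $D$, the growth exponent of $\gamma$ is $\alpha=D/(2\nu+D)$ [14, 20]. The diagonal kernel on an infinite set has $\alpha=1$.

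**COROLLARY 1.** *Fix $\kappa$ and $M$, and suppose $\gamma(u)=\tilde\Theta(u^\alpha)$ with $0<\alpha\le1$. Put $\theta=\alpha/(2+2\alpha)$. Under the conditions of Theorem 1(ii), if $n\le T^\alpha$, then*

$$R_T^*=\tilde\Theta\Big(n^\theta\,T^{1/2+\theta}\max_{k\le b}\frac{P_k^{1/2+\theta}}{k^\theta}\Big).$$

*Proof.* Solving (1) gives $d_k=\tilde\Theta(\min\{N_k^\alpha,(N_kn/k)^{2\theta}\})$. The second entry is the smaller when $n\le T^\alpha$, and this gives the stated expression for $\mathcal A$.

Next, $\gamma(u)\le u$ implies $\mathcal B\le MP_b\sqrt T$. Since $P_b\le T^\alpha$, we have $P_b\le(TP_b)^{2\theta}$. Hence $\mathcal B=\tilde O(\mathcal A)$. ∎

Under these conditions, the corollary has three consequences.

1. *Single recommendations.* For $b=1$ the rate is $n^\theta T^{1/2+\theta}$. Layered confidence bounds [21] give $T^{(1+\alpha)/2}$, and the reduction of [8] with tuned ridge regression gives $n^{1/2}T^{1/2+\theta}$. Both are polynomially larger when $n=T^\beta$ with $0<\beta<\alpha$.
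2. *Super-linear speed-up.* For $p\equiv1$ the rate is $n^\theta T^{1/2+\theta}\sqrt b$. This is smaller by a factor $b^\theta$ than the minimax regret of $Tb$ single recommendations, each setting being measured against its own optimum. The list learner receives feedback less often, but it is harder to mislead about $b$ candidates than about one.
3. *Free slots.* For $p(i)=i^{-a}$ with $0\le a<1$, regret grows polynomially in $b$ exactly when $a<(1+\alpha)/(1+2\alpha)$. At or above this threshold, a list costs the same as its first slot up to logarithms, although its total visibility grows like $b^{1-a}$.

**No assumption on information gain.** Using only $\gamma(u)\le u$ in Theorem 1(i) gives

$$\mathbb ER_T=\tilde O\Big(\sqrt M\max_{k\le b}(TP_k)^{3/4}(n/k)^{1/4}+MP_b\sqrt T\Big).$$

For $b=1$ and constant $M$, this is the rate $\tilde O(n^{1/4}T^{3/4})$ announced in Section 2.

The usual upper confidence score does not achieve it. Take the diagonal kernel with $b=M=1$ and $r_0=0$. Let each menu hold one recurring candidate of relevance $1/2$ and one new candidate of relevance 0. Score candidates by posterior mean plus $\sqrt\beta$ posterior standard deviations, with unit noise variance and $\beta\ge12$. After one display, the recurring candidate scores at most $1+\sqrt{\beta/2}$, while every new candidate scores $\sqrt\beta$, which is larger. The regret is linear.

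**Scope of the lower bound.** Theorem 1(ii) is a worst case over menus, so a particular catalogue or context distribution may be easier. Its use of repeated descriptors is inessential for a continuous kernel on a metric space without isolated points. The construction involves finitely many functions, and moving the copies slightly apart changes every click probability by an arbitrarily small amount.

The bound also extends to $r_0=0$, as in [22], if the constant function $1/2$ has norm at most $M/2$ and non-degeneracy holds with $M/2$. The instances built with norm bound $M/2$ are then admissible. Halving $M$ changes $\mathcal A$ and $\mathcal B$ by constant factors, since $\gamma(u/4)\ge\gamma(u)/4$.

## 8. CONCLUSION

Under the conditions of Theorem 1, the minimax regret of kernel top-N recommendation is $\mathcal A+\mathcal B$ up to logarithmic factors. Information gain remains the relevant property of the kernel. It must, however, be evaluated at a sample size that depends on the fraction of the menu being shown.

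Our analysis needs known position effects, independent clicks and menus that do not react to past play. Adaptive menus have been studied for linear bandits [9]. We leave open a characterization for general kernels in that setting, as well as one for each fixed catalogue.
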